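# GLOBAL CONVERGENCE OF THE SCHWARZIAN DOUGLAS-RACHFORD ALGORITHM FOR SHALLOW OR STEEP REAL-ROOTED POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Douglas-Rachford algorithm with Schwarzian reflections for the $x$-axis and the graph of a real polynomial $\phi$ with simple zeros, always using a branch of the reflection that gives the shortest step. Suppose that all zeros are real and that $|\phi\phi''|$ is sufficiently small at every critical point, or sufficiently large at every critical point. We prove that the algorithm then converges to an intersection from every starting point. The thresholds do not depend on the degree, and either can be met by rescaling $\phi$. If some zero is not real, the algorithm fails on an open set.

2020 *Mathematics Subject Classification.* 47J25, 37F10, 65H04.

*Key words and phrases.* Douglas-Rachford algorithm, Schwarzian reflection, real-rooted polynomial, global convergence.

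## 1. Introduction

The Douglas-Rachford algorithm seeks a common point of two sets by reflecting in each in turn and averaging the result with the current point. Its behaviour for convex sets is well understood; see the survey [12]. Without convexity, global convergence is known only in special configurations.

Lindstrom, Sims and Skerritt [13] proposed using Schwarzian reflections when the sets are analytic plane curves. They proved local linear convergence at a transversal intersection. One of their test problems was to find a zero of a function by intersecting its graph with the $x$-axis, and there they observed convergence from remote starting points. This suggests the question:

> *For which real polynomials does the Schwarzian algorithm find an intersection of the graph with the axis from every starting point?*

Let $\phi$ be a real polynomial of degree $d\ge2$ whose complex zeros are simple. On its graph $\mathcal G$ we have $z=x+i\phi(x)$ and $\bar z=2x-z$. The Schwarz function [8] of $\mathcal G$ is therefore $S(z)=2z'-z$, where
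$$z'+i\phi(z')=z. \tag{1.1}$$
The two reflections are $\mathcal R_{\mathcal G}=\overline S$ and $\mathcal R_{\mathbb R}(z)=\bar z$, so
$$\tfrac12\left(I+\mathcal R_{\mathbb R}\mathcal R_{\mathcal G}\right)(z)=z'.$$

A global statement needs a rule for choosing among the solutions of (1.1). By analogy with nearest point projection, we let $T(z)$ be the set of solutions nearest to $z$. A *Douglas-Rachford sequence* is any sequence with $z_{m+1}\in T(z_m)$. Ties may be broken arbitrarily.

**Example 1.1.** A similarity reduces any quadratic with two real zeros to $\phi(x)=x^2-b^2$, $b>0$. In the variable $w=\frac12+iz$, equation (1.1) reads $w=w'^2+c$ with $c=b^2+\frac14$. Since $\operatorname{Re}(w\overline{w'})=(|w'|^2+c)\operatorname{Re}w'$, a nearest solution is $w'=\sqrt{w-c}$ with $\operatorname{Re}w'\ge0$.

This map preserves the upper and lower half-planes. By Schwarz's lemma its iterates there converge to the attracting fixed points $\frac12\pm ib$. A real $w\ge c$ decreases by at least $b^2$ in one step, and a real $w<c$ leaves the real line. So every Douglas-Rachford sequence converges to a zero.

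At a critical point, $|\phi\phi''|$ is the height of the graph divided by its radius of curvature. Our main result is stated in terms of this ratio.

**Theorem 1.2.** *There is an absolute constant $\kappa>0$ with the following property. Let $\phi$ be a real polynomial of degree $d\geq 2$ whose zeros are real and simple. Suppose that $\phi$ is either*

- *shallow: $|\phi\phi''|\le\kappa$ at every critical point, or*
- *steep: $|\phi\phi''|\ge1/\kappa$ at every critical point.*

*Then every Douglas-Rachford sequence converges to a zero $x$ of $\phi$. Unless the sequence is constant,*
$$\frac{|z_{m+1}-x|}{|z_m-x|}\longrightarrow\bigl(1+\phi'(x)^2\bigr)^{-1/2}.$$

Replacing $\phi$ by $h\phi$ does not change the intersection points. With this freedom the question has a simple answer.

**Corollary 1.3.** *For a real polynomial $\phi$ of degree $d\ge2$ with simple complex zeros, the following are equivalent.*

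(a) *All zeros of $\phi$ are real.*

(b) *For all sufficiently small and all sufficiently large $h>0$, every Douglas-Rachford sequence for $h\phi$ converges to a real zero.*

(c) *For some $h>0$, a dense set of points start Douglas-Rachford sequences for $h\phi$ that converge to real zeros.*

The closest global results known to us concern Euclidean reflections. Benoist [3] treated a sphere and a line, away from a singular hyperplane. Aragón Artacho, Borwein and Tam [1] treated problems in which one set is a half-space. Dao and Tam [7] extended Benoist's method to graphs of functions by means of a convex Lyapunov function. As Giladi and Rüffer [11] point out, that convexity rules out a global treatment of several isolated attractors. They handle two attractors, for a pair of lines crossed by a third under an angle condition. For other angles they observe attracting cycles, as do the authors of [4] for an ellipse and a line. Theorem 1.2 allows any number of attractors and has no exceptional starting points.

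Equation (1.1) is an implicit Euler step for $\dot z=-i\phi(z)$, and every real zero is a centre of this flow. In the shallow case the iterates circle slowly inwards. The difficulty is that they may repeatedly pass near branch points of $S$, where the flow is a poor approximation however small $\kappa$ is.

We use the description of polynomial vector fields due to Douady, Estrada and Sentenac [10] and Branner and Dias [5]. The idea of cutting an orbit into long stretches that follow a flow and short stretches that follow a limiting map comes from parabolic implosion; see [9, 15].

## 2. Local convergence and non-real zeros

Put $P(z)=z+i\phi(z)$ and let $a$ be a zero of $\phi$ with $|P'(a)|>1$. Then $P$ is injective on a disc about its fixed point $a$. For $z$ close to $a$, the solution of (1.1) in this disc is nearer to $z$ than any point outside it. Thus near $a$ the map $T$ is the local inverse of $P$, and $a$ attracts a neighbourhood with multiplier $1/(1+i\phi'(a))$.

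This applies to every real zero. It recovers the local result of [13] for these curves and gives the rate in Theorem 1.2. If $a$ is a non-real zero, then
$$|P'(a)|^2+|P'(\bar a)|^2=2+2|\phi'(a)|^2>2,$$
so at least one of $a,\bar a$ attracts an open set. This proves (c)$\Rightarrow$(a) in Corollary 1.3.

The implication (b)$\Rightarrow$(c) is trivial. Finally, (a)$\Rightarrow$(b) follows from Theorem 1.2, because under (a) the values of $\phi\phi''$ at the critical points are non-zero and scale by $h^2$.

## 3. Rectifying coordinates and steep polynomials

From now on $\phi$ has real zeros $x_1<\dots<x_d$ and critical points $c_k\in(x_k,x_{k+1})$. We write $n=d-1$ and $v=-i\phi$, so that (1.1) becomes $z'-z=v(z')$. All constants implied by $O(\cdot)$ are absolute.

### 3.1. Zones and edges

A *chart* is a non-constant holomorphic map $z=\psi(\tau)$ into $\mathbb C$ with $\psi'=v\circ\psi$. Charts are local isometries for the flat metric $|dz/\phi|$, and they define horizontal and vertical directions. Up to an additive constant, which we take to be zero, $\operatorname{Im}\tau$ is the *height*
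$$H(z)=\sum_{j=1}^d\frac{\log|z-x_j|}{\phi'(x_j)}.$$
We have $|H|\to\infty$ at the zeros, and $H(\infty)=0$ because $\sum1/\phi'(x_j)=0$. The function $\int_\infty^z d\zeta/v(\zeta)$ vanishes to order $n$ at $\infty$. So $\infty$ is a cone point of angle $2\pi n$.

From a point with $H\ne0$, follow the vertical on which $|H|$ increases. It cannot reach $\infty$, so it tends to a zero. The *zone* $Z_j$ consists of the points that lead to $x_j$. We call it *upper* or *lower* according to the sign of $H$ on it. An *edge* is a horizontal running from $\infty$ to $\infty$.

**Lemma 3.1.** *Each $Z_j$ is a half-infinite cylinder of circumference $p_j=2\pi/|\phi'(x_j)|$. The zones are bounded by exactly $n$ edges $e_1,\dots,e_n$, and $e_k$ separates $Z_k$ from $Z_{k+1}$. The length $\ell_k$ of $e_k$ satisfies*
$$\frac\pi4\le\ell_k\sqrt{|\phi(c_k)\phi''(c_k)|}\le2\pi. \tag{3.1}$$

*Proof.* The local coordinate $\exp\bigl(\phi'(x_j)\int dz/\phi\bigr)$ shows that a punctured neighbourhood of $x_j$ is a half-cylinder of circumference $p_j$. Its verticals can be followed back until $H=0$, which proves the first assertion.

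Each finite point with $H=0$ is the end of two such verticals, and exactly $2n$ of them end at $\infty$. Every zone has a vertical ending at $\infty$. Otherwise it and its neighbour would form a complete cylinder that misses $\infty$ and is open and closed in the connected set $\widehat{\mathbb C}\setminus\{x_1,\dots,x_d\}$.

The boundary circles of the zones are thus cut into $2n$ arcs, which are glued in pairs to form $n$ edges. The interval $(x_k,x_{k+1})$ is a vertical on which $H$ takes every real value, so it crosses an edge between $Z_k$ and $Z_{k+1}$. This accounts for all $n$ edges.

It follows that $p_j=\ell_{j-1}+\ell_j$, where $\ell_0=\ell_d=0$. The signs of $\phi'(x_j)$ alternate, so the residue theorem gives
$$\ell_k=2\pi\Bigl|\sum_{j\le k}\frac1{\phi'(x_j)}\Bigr|=\Bigl|\int_{\mathbb R}\frac{dy}{\phi(c_k+iy)}\Bigr|.$$

Following Schoenberg [16], we read this integral as a value of a probability density. With $b_j=1/(c_k-x_j)$, the function $\phi(c_k)/\phi(c_k+iy)=\prod(1+iyb_j)^{-1}$ is the characteristic function of $-\sum b_jX_j$, where the $X_j$ are independent standard exponential variables. The density $g$ of this sum is log-concave, being a convolution of log-concave densities. Its mean is $-\sum b_j=0$ and its variance is $\sum b_j^2=|\phi''(c_k)/\phi(c_k)|$. Fourier inversion gives $\ell_k=2\pi g(0)/|\phi(c_k)|$.

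A log-concave density with mean $0$ and variance $1$ takes a value in $[\frac18,1]$ at the origin [14, Lemma 5.5]. This yields (3.1). $\square$

Put $L=\min\ell_k$. We use three systems of coordinates.

*Strips.* The verticals through $e_k$ sweep out the *strip* of $e_k$. It is the image of a univalent chart on $\{0<\operatorname{Re}\tau<\ell_k\}$.

*Zones.* An upper zone $Z_j$ is covered by a $p_j$-periodic chart $\psi$ on the upper half-plane. In each period one or two real points correspond to $\infty$. Using the strips, we extend $\psi$ to the plane slit vertically downwards from these points. Since $\psi(\tau)-x_j\sim Ce^{2\pi i\tau/p_j}$ as $\operatorname{Im}\tau\to+\infty$, a continuous branch of $\arg\psi'$ satisfies
$$\arg\psi'(\tau+p_j)=\arg\psi'(\tau)+2\pi. \tag{3.2}$$
Lower zones are treated symmetrically.

*The cone.* The $2n$ half-discs of radius $L/2$ centred at $\infty$ in the zones fit together to form a punctured neighbourhood $U$ of $\infty$. Writing $\tau=e^\sigma$, we obtain a covering $F:\{\operatorname{Re}\sigma<\log(L/2)\}\to U$ with
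$$F'=e^\sigma\,v\circ F,\qquad F(\sigma_1)=F(\sigma_2)\iff\sigma_1-\sigma_2\in2\pi in\mathbb Z. \tag{3.3}$$
We are free to shift $\sigma$ by a multiple of $2\pi i$.

### 3.2. Steps that halve the residual

**Lemma 3.2.** *There is an absolute $\rho>0$ such that, whenever $\phi(z)\neq0$, at least one of the following holds:*

(a) $|\phi(z')|\le\frac12|\phi(z)|$ *for all $z'\in T(z)$;*

(b) *some univalent chart on a disc of radius $\rho$ sends the centre to $z$.*

*Proof.* Suppose that (a) fails, and put $r=|\phi(z)|/2$. Every solution of (1.1) has $|z'-z|=|\phi(z')|$. Hence
$$f(w)=w+i\phi(z+rw)/r$$
has no zero in the unit disc, and $|f(0)|=2$. Consider the family of all functions arising in this way from real-rooted polynomials of any degree. We claim that it is normal on $0<|w|<1$.

Suppose it is not normal at $w_*\ne0$. Zalcman's lemma [17] gives members $f_m$, points $w_m\to w_*$ and positive numbers $\varepsilon_m\to0$ such that $f_m(w_m+\varepsilon_m\xi)$ converges locally uniformly to a non-constant entire function with bounded spherical derivative. Such a function is of exponential type [6]. This one has no zeros by Hurwitz's theorem, so it is $e^{a\xi+b}$ with $a\neq0$. Thus
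$$q_m(\xi):=-i\bigl(f_m(w_m+\varepsilon_m\xi)-w_m-\varepsilon_m\xi\bigr)\longrightarrow q(\xi):=-i\bigl(e^{a\xi+b}-w_*\bigr).$$

Each $q_m$ is real on a horizontal line containing all its zeros. The zeros of $q$ form a progression with difference $2\pi i/a$. By Hurwitz's theorem the lines converge to a horizontal line containing this progression, and $q$ is real on that line. But then $a$ is imaginary, so $q$ maps the line onto a circle. This contradiction proves the claim.

By the minimum principle, $\min_{|w|=1/2}|f|\le2$. Normality therefore bounds the family uniformly on $|w|=\frac12$, and hence on $|w|\le\frac12$. So $V(w)=v(z+rw)/r=w-f(w)$ has an absolute bound there, while $|V(0)|=2$. On a disc of absolute radius we have $\operatorname{Re}(V(0)/V)>0$, so a primitive of $1/V$ is univalent there. By Koebe's quarter theorem its inverse provides the chart in (b). $\square$

*Proof of Theorem 1.2 for steep polynomials.* Take $4\pi\sqrt\kappa<\rho$. By (3.1), every $\ell_k$ and every $p_j$ is less than $\rho$. Each point other than a zero then lies on an edge or a closed horizontal of length less than $\rho$, so (b) never holds. Therefore
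$$|z_m-z_{m-1}|=|\phi(z_m)|\le2^{-m}|\phi(z_0)|,$$
and the sequence converges to a zero. $\square$

## 4. Global convergence for shallow polynomials

By Example 1.1 we may assume that $n\ge2$. By (3.1) it suffices to prove convergence when $L$ exceeds an absolute constant. For a sequence that does not start at a zero, we show that:

(i) after finitely many steps it alternates between *flights* across strips and *turns* from one strip to the next, each turn belonging to a zone;

(ii) all but finitely many turns belong to one zone $Z_j$;

(iii) the sequence converges to $x_j$.

We first estimate single steps. In any chart we use the corrected height
$$E(\tau)=\operatorname{Im}\tau-\tfrac12\arg\psi'(\tau).$$
The correction is the usual first term in the backward error analysis of Euler's method.

### 4.1. Steps far from the cone point

**Lemma 4.1.** *Let $\psi$ be a univalent chart on the disc of radius $r$ about $\tau$, where $r$ exceeds a suitable absolute constant. Then $T(\psi(\tau))$ is a single point $\psi(\tau')$, and*
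$$\tau'=\tau+1+O(r^{-1}),\qquad E(\tau')=E(\tau)+O(r^{-2}).$$

*Proof.* Put $g(s)=(\psi(\tau+s)-\psi(\tau))/\psi'(\tau)$. The coefficient bounds for univalent functions give, for $|s|\le3$,
$$g(s)=s+\tfrac12as^2+O(r^{-2}),\qquad g'(s)=1+as+O(r^{-2}),\qquad |a|\le4/r.$$
Equation (1.1) becomes $g(s)=g'(s)$. By Rouché's theorem it has exactly one solution in $|s|<3$, and this is $s=1+a/2+O(r^{-2})$. It gives the nearest solution of (1.1), because $|g(s)|<2$ and the image of $\{|s|<3\}$ under $g$ contains the disc of radius $2$ about $0$. The change in $E$ is $\operatorname{Im}\bigl(s-\frac12\log g'(s)\bigr)=O(r^{-2})$. $\square$

### 4.2. Steps near the cone point

Near $\infty$ we compare the algorithm with a model. To obtain constants independent of the degree, we allow $n\in\{2,3,\dots,\infty\}$. Put $\nu=1/n$ and
$$\lambda(u)=n\operatorname{Log}(1+u/n),\qquad Q(u)=u(1+u/n)^n,$$
with $\lambda(u)=u$ and $Q(u)=ue^u$ when $n=\infty$. A *model step* is
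$$\sigma\mapsto\sigma'=\sigma+\lambda(u),\qquad u\text{ a solution of least modulus of }Q(u)=e^{-\sigma}.$$
The next proof shows that $u$ avoids the cut of $\lambda$. With $\tau=e^\sigma$ and $\tau'=e^{\sigma'}$ we have $\tau'=1/u$ and
$$\tau'-\tau=\int_0^1e^{-(1+\nu)\lambda(t/\tau')}\,dt. \tag{4.1}$$
In particular $|\tau'-\tau|\le\frac32$ if $|\tau'|\ge10$. Model steps are preserved by reflection in the lines $\operatorname{Im}\sigma\in\pi\mathbb Z$.

**Lemma 4.2.** *Consider a model step with $\omega=\operatorname{Im}\sigma\in[0,\pi]$ and $\omega'=\operatorname{Im}\sigma'$. If $\omega=\pi<\omega'$, first reflect it in the line $\operatorname{Im}\sigma=\pi$. Then:*

(a) $0\le\omega'\le\omega$;

(b) $|\tau'|\ge\min(|\tau|,2/\pi)$;

(c) $\operatorname{Im}\tau'\ge\operatorname{Im}\tau$, *and if $|\tau|\ge\frac58$ then*
$$\operatorname{Im}\tau'-\operatorname{Im}\tau\ge\tfrac15(1+\nu)(\omega-\omega').$$

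*Moreover, $\operatorname{Re}\tau_m\to+\infty$ along every infinite sequence of model steps.*

*Proof.* It is convenient to conjugate, so in this proof $u=1/\overline{\tau'}$ and $Q(u)=ce^{i\omega}$, where $c=1/|\tau|$.

(a) Let $u_0$ be the positive solution of $Q=c$. Lift the path $ce^{i\beta}$, $0\le\beta<\pi$, through $Q$, starting at $u_0$. The lift enters the upper half-plane, where $Q$ has no critical points, and it cannot return to the real line. Along it,
$$\arg u+\operatorname{Im}\lambda(u)=\beta, \tag{4.2}$$
and both terms are non-negative.

The lift is bounded. This is clear for finite $n$. For $n=\infty$, (4.2) forces $\operatorname{Re}u\ge-1$, and so $|u|\le ec$. The lift therefore exists for all $\beta<\pi$ and extends to $\beta=\pi$. Call the resulting arc $\gamma$. By (4.2) and $|Q|=c$, it avoids the cut of $\lambda$.

On each upper semicircle about $0$, $|Q|$ is a strictly decreasing function of $\arg u$. So distinct points of $\{|Q|=c\}$ in the closed upper half-plane have distinct moduli, all at least $u_0$. The moduli on $\gamma$ fill an interval starting at $u_0$, and every other such point has larger modulus. A least solution thus lies on $\gamma$, or possibly on $\bar\gamma$ when $\omega=\pi$. The preliminary reflection removes the latter case. Now (4.2) gives
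$$\arg u=\omega',\qquad \eta:=\operatorname{Im}\lambda(u)=\omega-\omega'\ge0.$$

(b) Put $\mu=|e^{\lambda(u)}|=|\tau'/\tau|$. From the definition of $\lambda$,
$$\operatorname{Im}u\le\mu^\nu\eta. \tag{4.3}$$
If $\mu\le1$, then $\omega'\ge\pi/2$ and $|u|\sin\omega'\le\eta\le\pi-\omega'$. Hence $|u|\le\pi/2$. When $\omega'=\pi$ this follows by taking a limit along $\gamma$.

(c) If $\eta=0$, then $\tau$ and $\tau'$ are real and there is nothing to prove. Otherwise put $M=\max(1,\mu)$ and $\chi=(1+\nu)\eta$. Since $\nu\eta=\arg(1+\nu u)\le\omega'$, we have $\chi\le\pi$.

Write $\lambda(tu)=a_t+i\eta_t$ for $0\le t\le1$. Then $e^{a_t}\le M$ and $d\eta_t/dt=e^{-2\nu a_t}\operatorname{Im}u$. From (4.1) and (4.3),
$$\operatorname{Im}(\tau'-\tau)=\frac1{\operatorname{Im}u}\int_0^\eta e^{-(1-\nu)a_t}\sin\bigl((1+\nu)\eta_t\bigr)\,d\eta_t\ \ge\ \frac{1-\cos\chi}{M\chi}\ \ge\ 0. \tag{4.4}$$

Now let $|\tau|\ge\frac58$. We claim that
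$$\chi\le\frac{4\pi}{5M},\qquad M\le\frac{11}5. \tag{4.5}$$

If $\mu\le1$, then $\pi-\omega'\le\omega'-\nu\eta$. For finite $n$ this compares two angles of the triangle with vertices $0$, $1$, $1+\nu u$, and for $n=\infty$ it says that $\operatorname{Re}u\le0$. Together with $\omega'+\eta\le\pi$ it gives $(2+\nu)\eta\le\pi$. So $\chi\le3\pi/5$, while $M=1$.

If $\mu>1$, then $\log M\le|u|\le8/(5M)$, so $M\le11/5$. Since $\nu\eta\le\pi/3$, we also have $|u|\ge2n\sin(\eta/2n)\ge3\eta/\pi$, the middle term being read as $\eta$ when $n=\infty$. Thus $\chi\le\frac32\eta\le\frac\pi2|u|$, which proves (4.5).

With $y=1/M\in[\frac5{11},1]$, (4.4) and (4.5) give
$$\frac{\operatorname{Im}(\tau'-\tau)}{\chi}\ge y\Bigl(\frac12-\frac{\chi^2}{24}\Bigr)\ge\frac y2-0.27\,y^3.$$
The last function is concave and exceeds $\frac15$ at both ends of the interval. This proves (c).

For the final assertion we may assume, by (a) and symmetry, that the whole sequence lies in $0\le\operatorname{Im}\sigma\le\pi$. Then $\eta_m\to0$, and the $u_m$ are bounded by (b). So $\operatorname{Im}u_m\to0$ by (4.3).

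Suppose that $(\tau_m)$ has a bounded subsequence. Along it $\operatorname{Im}\tau_m\to0$, so by (c) every $\tau_m$ is real. Then (4.1) bounds $\tau_{m+1}-\tau_m$ below by a positive constant, a contradiction. Hence $|\tau_m|\to\infty$, and (4.1) gives $\tau_{m+1}-\tau_m\to1$. $\square$

**Lemma 4.3.** *Take a sequence of polynomials with simple real zeros, indexed by $l$, such that $L_l\to\infty$ and $n_l\to n\in\{2,\dots,\infty\}$. Then $F_l''/F_l'\to-\nu$ locally uniformly on $\mathbb C$. If $\sigma_l\to\sigma$ and $z_l'\in T_l(F_l(\sigma_l))$, then along a subsequence $z_l'=F_l(\sigma_l')$, where $\sigma_l'\to\sigma'$ and $\sigma\mapsto\sigma'$ is a model step.*

*Proof.* Put $\Lambda_l=\log(L_l/2)$. By (3.3), $F_l$ is univalent on the disc of radius $r=\min(\pi n_l,\Lambda_l-\operatorname{Re}\sigma)$ about $\sigma$. So $|F_l''/F_l'|\le4/r$ at $\sigma$, which proves the first claim when $n=\infty$.

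If $n$ is finite, we may assume that $n_l=n$. As a function of $e^{\sigma/n}$, the map $F_l$ has a simple pole at $0$, so $F_l''/F_l'+\nu$ is holomorphic in that variable and vanishes at $0$. It is bounded by $5$ for $\operatorname{Re}\sigma\le\Lambda_l-1$, and Schwarz's lemma proves the claim.

It follows that, locally uniformly,
$$G_l(s):=\frac{F_l(\sigma_l+s)-F_l(\sigma_l)}{F_l'(\sigma_l)}\longrightarrow G(s):=n(1-e^{-s/n}),$$
where $G(s)=s$ if $n=\infty$. By (3.3), the polynomials
$$V_l(\zeta)=v_l\bigl(F_l(\sigma_l)+F_l'(\sigma_l)\zeta\bigr)/F_l'(\sigma_l)$$
satisfy $V_l(G_l(s))=e^{-\sigma_l-s}G_l'(s)$. For finite $n$ they converge to $V(\zeta)=e^{-\sigma}(1-\zeta/n)^{n+1}$ near $0$, and hence locally uniformly on $\mathbb C$, since their degree is fixed. For $n=\infty$ they converge locally uniformly to $V(\zeta)=e^{-\sigma-\zeta}$, since $G_l$ tends to the identity.

The point $z_l'$ corresponds to a solution of least modulus of $\zeta=V_l(\zeta)$. By Hurwitz's theorem a subsequence of these solutions tends to a solution of least modulus of $\zeta=V(\zeta)$. The substitution $\zeta=u/(1+\nu u)$ turns this equation into $Q(u)=e^{-\sigma}$. On solutions $|\zeta|=|u|^{1+\nu}|e^\sigma|^\nu$, so $u$ also has least modulus. Finally, $\zeta=G(\lambda(u))$ and $G'\ne0$. Hence $z_l'=F_l(\sigma_l+s_l)$ with $s_l\to\lambda(u)$. $\square$

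### 4.3. Flights and turns

We choose a large absolute constant $K\ge100$, and then require $L$ to be large in terms of $K$.

A *flight* is a stretch of a Douglas-Rachford sequence in the strip of an edge $e_k$. It starts with $K\le\operatorname{Re}\tau\le K+2$ and ends when first $\operatorname{Re}\tau\ge\ell_k-K$.

Lemma 4.1 applies at every point with $K\le\operatorname{Re}\tau<\ell_k-K$, with $r=\min(\operatorname{Re}\tau,\ell_k-\operatorname{Re}\tau)$. Each step from such a point increases $\operatorname{Re}\tau$ by between $\frac12$ and $\frac32$. So the sequence reaches $\ell_k-K\le\operatorname{Re}\tau\le\ell_k-K+2$, and summing the errors shows that
$$E\text{ changes by }O(1/K)\text{ during a flight.} \tag{4.6}$$

Next, shift $\tau$ so that a given edge $e$ ends at $0$, and use the chart of the upper zone bordering $e$. An *upper turn* is a stretch of the sequence that starts at a point $\tau_a$ in the strip of $e$ and ends at a point $\tau_b$ in the following strip of this chart, where
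$$-K\le\operatorname{Re}\tau_a\le-K+2,\qquad K\le\operatorname{Re}\tau_b\le K+2,$$
and
$$\operatorname{Im}\tau_a>-\tfrac18,\qquad\operatorname{Im}\tau_b\ge\tfrac14,\qquad E(\tau_b)-E(\tau_a)\ge-0.46\pi. \tag{4.7}$$
The turn *belongs* to that zone. A *lower turn* is defined in the chart of the lower zone, with $\operatorname{Im}\tau$ and $E$ replaced by their negatives in (4.7).

*Proof of* (i). We first show that every term with $-K\le\operatorname{Re}\tau_a\le-K+2$ in the strip of $e$ starts a turn.

Suppose that $\operatorname{Im}\tau_a>K$. The chart of the upper zone is univalent on discs of radius $K/2$ centred at height at least $K/2$. By Lemma 4.1 the sequence reaches $K\le\operatorname{Re}\tau\le K+2$ in $O(K)$ steps. Meanwhile its height changes by $O(1)$, and so stays above $K/2$, and $E$ changes by $O(1/K)$. This is an upper turn. Likewise $\operatorname{Im}\tau_a<-K$ gives a lower turn.

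Suppose that $|\operatorname{Im}\tau_a|\le K$, and that the claim fails for a sequence of polynomials with $L\to\infty$. Normalise $F$ so that $e$ corresponds to $\operatorname{Im}\sigma=\pi$. By Lemma 4.3 and a diagonal argument, a subsequence of the offending orbits converges term by term to a sequence $(\sigma_m)$ of model steps. By Lemma 4.2(a) the limit stays in $0\le\operatorname{Im}\sigma\le\pi$ or in $\pi\le\operatorname{Im}\sigma\le2\pi$. The cases are symmetric, and we take the first. Write $\omega_m=\operatorname{Im}\sigma_m$. Then $\operatorname{Im}\tau_0\ge0$ and $\omega_0\ge\pi/2$.

Let $m$ be the first index with $\operatorname{Re}\tau_m\ge K+\frac14$. Then $\operatorname{Re}\tau_m\le K+\frac74$. By Lemma 4.2(b) all terms have modulus at least $\frac58$, so Lemma 4.2(c) gives
$$\operatorname{Im}\tau_m-\operatorname{Im}\tau_0\ge\tfrac15(1+\nu)(\omega_0-\omega_m).$$
Either $\operatorname{Im}\tau_m\ge1$ or $\omega_m<1/K$, and in both cases $\operatorname{Im}\tau_m>0.3$.

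In the chart of the zone we have $\psi'(e^\sigma)=e^{-\sigma}F'(\sigma)$ for $-\pi/2<\operatorname{Im}\sigma<3\pi/2$. By Lemma 4.3, the change in $\arg\psi'$ over these $m$ steps tends to $(1+\nu)(\omega_0-\omega_m)$. The limiting change in $E$ is therefore at least
$$\bigl(\tfrac15-\tfrac12\bigr)(1+\nu)(\omega_0-\omega_m)\ge-\tfrac3{10}\cdot\tfrac32\,\pi=-0.45\pi.$$
Far enough along the subsequence, the first $m$ steps thus form an upper turn. This is a contradiction.

So each flight is followed by a turn, and each turn by a flight. It remains to show that a sequence not starting at a zero reaches $K\le\operatorname{Re}\tau<\ell_k-K$ in some strip.

On the part of $U$ where $|\tau|<\rho$, alternative (b) of Lemma 3.2 fails, because a straight segment of length less than $\rho$ leads to $\infty$. Each step from this set halves $|\phi|$, which has a positive lower bound there. So some term lies outside the set. By (1.1) that term is not a zero.

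If the term is not already in the required position, it lies within horizontal distance $K$ of a side of a strip. If $|H|>K$ there, Lemma 4.1 carries it to the required position as above. Otherwise it lies in $U$ with $\rho\le|\tau|\le2K$. The same compactness argument then applies, since every model sequence reaches $\operatorname{Re}\tau>K+1$. For large $L$ the true sequence reaches a point of $U$ with $K<\operatorname{Re}\tau<L/2$, as required. $\square$

*Proof of* (ii). In the strip of $e_k$ put
$$\delta_k=\tfrac12\bigl(\arg\psi'(\ell_k-K)-\arg\psi'(K)\bigr).$$
This number depends on the edge but not on the orbit. Univalence gives
$$|\psi''/\psi'|\le4/(K-2)\quad\text{for }K-2\le\operatorname{Re}\tau\le\ell_k-K+2. \tag{4.8}$$
By (4.6) and (4.8), a flight across this strip from height $y$ to height $y'$ satisfies
$$y'=y+\delta_k+O\Bigl(\frac{1+|y|+|y'|}K\Bigr).$$

Suppose that $\delta_k\ge0$. For large $K$, the inequality $y\ge\frac14$ then forces $y'\ge\frac18$. By (4.7), a flight across this strip that follows an upper turn cannot be followed by a lower turn. If $\delta_k\le0$, the same holds with upper and lower exchanged.

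Consecutive turns belong to zones bordering the edge of the flight between them. We have shown that, for each $k$, at most one of the changes $Z_k\to Z_{k+1}$ and $Z_{k+1}\to Z_k$ can occur. The zones form a chain, so a zone once left is never revisited. There are at most $d-1$ changes. $\square$

*Proof of* (iii). By symmetry assume that $Z_j$ is an upper zone, and follow the flights and turns in its chart. Place the origin so that one of these turns ends with $K\le\operatorname{Re}\tau\le K+2$.

By Lemma 3.1 one circuit of $Z_j$ consists of at most two flights and two turns. By (4.6) and (4.7), $E$ falls during a circuit by at most
$$0.92\pi+O(1/K)\le0.95\pi.$$

After $N$ circuits the sequence is at a point $\tau_N$ of height $y_N>0$, with $K\le\operatorname{Re}\tau_N-Np_j\le K+2$. By (3.2) and (4.8),
$$E(\tau_N)=y_N-\pi N-\tfrac12\arg\psi'(K)+O\bigl((1+y_N)/K\bigr).$$
Comparing the two estimates gives $2y_N\ge0.05\pi N-C$, with $C$ independent of $N$. So $y_N\to\infty$ and $\psi(\tau_N)\to x_j$. By Section 2 the point $x_j$ attracts a neighbourhood, so the whole sequence converges to it. This completes the proof of Theorem 1.2. $\square$

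**Remark 4.4.** For shallow $\phi$, our rule selects the classical Schwarzian reflection near the whole arc of $\mathcal G$ over $[x_1,x_d]$. Indeed, by symmetry under conjugation, $(x_k,x_{k+1})$ is the middle vertical of its strip. For $x=\psi(\tau)$ in this interval we have $P(x)=\psi(\tau-1+O(1/L))$. The proof of Lemma 4.1 then shows that $x$ is the unique nearest solution for $z=P(x)$. The zeros themselves are covered by Section 2.

## 5. Comparison with other approaches

For a polynomial with simple real zeros, Barna [2] showed that Newton's method converges from almost every real starting point, but fails on an uncountable set once $d\ge4$. Rescaling $\phi$ has no effect on Newton's method, whereas it removes every exceptional point for the Schwarzian algorithm. This compares the dynamics only, since each Schwarzian step requires solving (1.1).

The experiments in [13] suggested that the Schwarzian algorithm may be more robust than the Euclidean one. With the shortest-step rule, non-real zeros can reverse the comparison.

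**Example 5.1.** Let $\phi(x)=x^3+x$. Since $\phi'(\pm i)=-2$, Section 2 shows that the infeasible points $(0,\pm1)$ both attract open sets under the Schwarzian algorithm.

For Euclidean reflections we use the Lyapunov function of Dao and Tam [7]. A step $(x,y)\mapsto(x',y')$ satisfies
$$y=y'+\phi(x'),\qquad x=x'-y'\phi'(x').$$
The function $W(x)=\int_0^x\phi/\phi'$ is non-negative and convex, as $W''=(3x^4+1)/(3x^2+1)^2$. Hence $W(x)+y^2/2$ falls by at least $\phi(x')^2/2$ at each step. It follows that $x_m\to0$, and then that $y_m\to0$. The Euclidean algorithm finds the intersection from every starting point.

## 6. Conclusion

The Schwarzian algorithm responds to the complex intersections of a graph with the axis as well as to the real ones. For polynomials with simple zeros and the shortest-step rule, non-real intersections are the only obstruction to global convergence once the graph is made shallow or steep.

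The constant $\kappa$ comes from compactness arguments, and we have no numerical value for it. We have not treated multiple zeros or other choices of branch. Nor do we know whether the hypothesis on $\phi\phi''$ can be dropped for $d\ge3$, as Example 1.1 shows it can for $d=2$.
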